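# Fixed-Dimension Lower Bounds for Multi-Inertial Methods for Quasinonexpansive Fixed Point Problems with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofem, Ali, George and George proposed a relaxed two-inertial subgradient extragradient method for equilibrium and quasinonexpansive fixed point problems. We ask how much speed $p$ inertial terms can provide when their coefficients are unrestricted. Without inertia, the Mann iteration finds a point with residual $O(N^{-1/2})$ in $N$ steps. We show that for every $p$ and every $\gamma>1/2$ there is a dimension $d$, independent of $N$, with the following property. For each $N$ and each constant Mann parameter in $[1/2,1]$, a single quasinonexpansive mapping $T$ on $\mathbb R^d$, with $I-T$ demiclosed at zero, keeps the residual above $cN^{-\gamma}$ for $N$ steps. This holds for all inertial and relaxation coefficients, including those chosen with full knowledge of $T$. The mapping is discontinuous, but against any given deterministic rule it can be taken smooth. For deterministic rules with pairwise distinct relaxation factors and arbitrary Mann parameters, we obtain the exact worst-case residual $2R/\sqrt N$ in dimension $d\ge p+4$, where $R$ is the initial distance. In contrast, if $d\le p$ and the relaxation is switched off, suitable inertial coefficients give a linear rate.

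**2020 Mathematics Subject Classifications:** 47J25, 65K15, 68Q17

**Key Words and Phrases:** Multi-inertial technique, lower bound, quasinonexpansive mapping, pebble game, equilibrium problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $g$ be a bifunction, and let $T$ be a quasinonexpansive mapping with fixed point set $F(T)$. A common solution of the equilibrium problem (EP) and the fixed point problem (FPP) is a point

$$s^\dagger\in C\cap F(T)\quad\text{such that}\quad g(s^\dagger,v)\ge0,\ \ \forall v\in C. \tag{1}$$

Ofem et al. [1] treat (1) by forming the point

$$w_m=(1-\beta_m)\big[s_m+\psi_m(s_m-s_{m-1})+\theta_m(s_{m-1}-s_{m-2})\big], \tag{2}$$

and applying to it a subgradient extragradient step for $g$ and a Mann step for $T$. The coefficients $\psi_m,\theta_m$ are computed from the iterates. The two inertial terms are intended to increase the speed of convergence. This is supported in [1] by experiments, but no rate is given.

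Multi-step inertia has also been studied in [2–4], and Anderson acceleration [5] has the same form. Its possible gain in finite dimension is large. For an affine nonexpansive mapping on $\mathbb R^d$, two well-chosen inertial coefficients reach a fixed point in $O(d)$ steps (Remark 1). It is therefore natural to ask whether a better choice of coefficients in (2) gives a faster rate for all the mappings allowed in [1], at least in each fixed dimension.

The lower bounds known to us do not answer this question. The bounds of Nemirovsky [6] and Park and Ryu [7] need a dimension that grows with the number of iterations; see also [8] for the minimax analysis of Anderson acceleration. Arjevani and Shamir [9] require coefficients that are prescribed in advance. Kuruzov et al. [10] treat coefficients obtained by exact subspace minimization. Blanchard [11] and Yu and Blanchard [12] restrict the number of bits of memory in feasibility problems. That model behaves differently from ours: in fixed dimension, $O(d\log(1/\varepsilon))$ bits already allow a number of queries polylogarithmic in $1/\varepsilon$ [13].

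The main obstacle is that a method with short memory can recover what it has forgotten, by evaluating $T$ again at the same points. For example, two inertial terms suffice to run two copies of an orbit at different speeds. An adversary that only avoids the directions currently in memory cannot control such a method.

In this paper, we overcome this obstacle with a pebble game, a device from the study of time and space in computation [14, 15]. We construct one mapping on which every run of the method is a play of the game. For $p$ inertial terms, initial distance $R$ and $N$ iterations, our results are as follows.

* Let $n>p$ and $d\ge(p+3)3^n-1$, and let the Mann parameter be a constant in $[1/2,1]$. One mapping, depending on $N$, keeps the residual above $c_nRN^{-n/(2(n-p))}$ for all inertial and relaxation coefficients (Theorem 1). As $n\to\infty$, the exponent tends to the exponent $1/2$ of the method without inertia.
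* Let $d\ge p+4$, and let the starting points be equal and nonzero. If the factors $\beta_m$ are pairwise distinct, as in the experiments of [1], then no deterministic rule guarantees a residual below $2R/\sqrt N$ (Theorem 2). This constant is approached without inertia.
* If $d\le p$ and $\beta_m=0$, a deterministic rule reaches residual $\varepsilon$ in $O(d^2\log(4R/\varepsilon))$ steps (Theorem 3).

Section 2 collects the definitions and two lemmas. Section 3 contains the three theorems. Sections 4 and 5 apply them to the method of [1] and to Anderson acceleration. Section 6 states what remains open.

## 2. Preliminaries

Throughout, $H=\mathbb R^d$ with the Euclidean norm. We use the identity

$$\|(1-\alpha)s+\alpha v\|^2=(1-\alpha)\|s\|^2+\alpha\|v\|^2-\alpha(1-\alpha)\|s-v\|^2. \tag{3}$$

**Definition 1.** *Let $T:H\to H$ satisfy $F(T)\neq\emptyset$.*

*(a) $T$ is quasinonexpansive if $\|Tw-s^\dagger\|\le\|w-s^\dagger\|$ for all $w\in H$ and $s^\dagger\in F(T)$.*

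*(b) $I-T$ is demiclosed at zero if $w_j\to w$ and $w_j-Tw_j\to0$ imply $w\in F(T)$.*

Expanding the square in (a) gives

$$\langle w-Tw,\,w-s^\dagger\rangle\ge\tfrac12\|w-Tw\|^2. \tag{4}$$

We call $\|w-Tw\|$ the *residual* at $w$.

**Lemma 1.** [16] *Let $K\subset H$ be a compact convex set with nonempty interior and centroid $c$, and let $r\ne0$. Then*
$$\operatorname{vol}\{z\in K:\langle r,z-c\rangle\le0\}\le(1-1/e)\operatorname{vol}K.$$

**Lemma 2.** *Let $s^\dagger\in H$ and let $Y\subset H$ be finite. For $y\in Y$, let $t_y\ne y$ satisfy $\|t_y-s^\dagger\|\le\|y-s^\dagger\|$. Then there is a $C^\infty$ quasinonexpansive mapping $T$ with $F(T)=\{s^\dagger\}$ and $Ty=t_y$ for all $y\in Y$.*

*Proof.* The hypotheses imply $s^\dagger\notin Y$. Choose smooth functions $\varphi_y:H\to[0,1]$ with disjoint compact supports not containing $s^\dagger$, such that $\varphi_y$ equals $1$ exactly at $y$. Put
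$$Tw=s^\dagger+\sum_{y\in Y}\varphi_y(w)\frac{\|w-s^\dagger\|}{\|y-s^\dagger\|}(t_y-s^\dagger).$$
Then $\|Tw-s^\dagger\|\le\|w-s^\dagger\|$, with strict inequality outside $Y\cup\{s^\dagger\}$. All the assertions follow. ∎

## 3. Main Results

In this section, we study the fixed point part of the method of [1], with any number $p\ge1$ of inertial terms.

**Assumption 1.** *The mapping $T:H\to H$ is quasinonexpansive, $I-T$ is demiclosed at zero, and $T$ has a fixed point $s^\dagger$ with $\|s^\dagger-s_1\|\le R$.*

**Algorithm 1.** *Relaxed $p$-Inertial Mann Algorithm.*

**Step 0:** Take $s_{1-p},\dots,s_0,s_1\in H$ and set $m=1$.

**Step 1:** Choose $\alpha_m\in(0,1]$ and real numbers $\beta_m,\theta_{m,1},\dots,\theta_{m,p}$. Compute
$$w_m=(1-\beta_m)\Big[s_m+\sum_{i=1}^p\theta_{m,i}(s_{m-i+1}-s_{m-i})\Big].$$

**Step 2:** Compute $s_{m+1}=(1-\alpha_m)w_m+\alpha_mTw_m$. Increase $m$ by one and return to Step 1.

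We write
$$M_m=\operatorname{span}\{s_m,\dots,s_{m-p}\},$$
so that $s_m,w_m\in M_m$. A *deterministic rule* gives the parameters of iteration $m$ as functions of the starting points and of $Tw_1,\dots,Tw_{m-1}$. No restriction is placed on these functions.

We first record the standard estimate without inertia.

**Lemma 3.** *Suppose that Assumption 1 holds, $\theta_{m,i}=0$, $\beta_m\in[0,1]$ and $\alpha_m=\alpha\in(0,1)$. Then*
$$\min_{m\le N}\|w_m-Tw_m\|^2\le\frac{R^2+\|s^\dagger\|^2\sum_{m\le N}\beta_m}{\alpha(1-\alpha)N}.$$

*Proof.* By (3) and convexity of the squared norm,
$$\|s_{m+1}-s^\dagger\|^2+\alpha(1-\alpha)\|w_m-Tw_m\|^2\le\|w_m-s^\dagger\|^2\le\|s_m-s^\dagger\|^2+\beta_m\|s^\dagger\|^2.$$
Summing over $m\le N$ gives the result. ∎

Next, we define the game. Fix an integer $q\ge2$. Let $W_n=\{0,\dots,q-1\}^n$ be the set of words of length $n$, so that $W_0$ consists of the empty word $\lambda$. For $n\ge1$, *block $j$* is the set of words with first letter $j$. For $A\subset W_n$, put
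$$A_j=\{\sigma\in W_{n-1}:j\sigma\in A\}.$$

**Definition 2.** *The successor $\Phi_n(A)\in W_n\cup\{\infty\}$ of a set $A\subset W_n$ is defined recursively. First, $\Phi_0(\emptyset)=\lambda$ and $\Phi_0(\{\lambda\})=\infty$. For $n\ge1$, let $j$ be the largest index with $A_j\neq\emptyset$, with $j=0$ if $A=\emptyset$. Put*
$$i(A)=\begin{cases}j,&\text{if }\Phi_{n-1}(A_j)\ne\infty,\\ j+1,&\text{otherwise.}\end{cases}$$
*If $i=i(A)\le q-1$ and $A$ meets only blocks with indices in $\{0,i-1,i\}$, then $\Phi_n(A)$ is the letter $i$ followed by the word $\Phi_{n-1}(A_i)$. Otherwise, $\Phi_n(A)=\infty$.*

By induction, $\Phi_n(\emptyset)=0\cdots0$. Hence $\Phi_{n-1}(A_i)$ is indeed a word in both cases of the definition of $i(A)$.

**Definition 3.** *A play of width $k$ and length $t$ on $W_n$ is a sequence $X_0=\emptyset,X_1,\dots,X_t$ of subsets of $W_n$, each with at most $k$ elements, with the following property. For each $1\le r\le t$, there is a word $\omega_r\in W_n$ which is the successor of a subset of $X_{r-1}$ and satisfies*
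$$X_r\subset X_{r-1}\cup\{\omega_r\}.$$
*The play escapes if $\Phi_n(A)=\infty$ for some $A\subset X_t$.*

A play may discard a word and produce it again later, as often as it likes.

**Lemma 4.** *If a play of width $k$ and length $t$ on $W_n$ escapes, then $k\ge1$ and $t\ge q^{\,n-k+1}$.*

*Proof.* Since $\Phi_n(\emptyset)\ne\infty$, we have $k\ge1$ and $t\ge1$. This settles $n=0$. Let $n\ge1$, and assume the lemma for $n-1$ and all widths.

Call block $j$ *open* at time $r$ if $\Phi_{n-1}(D)=\infty$ for some $D\subset(X_r)_j$. Say that move $r$ *goes into* block $j$ if $\omega_r$ lies in that block.

Suppose that block $j$ is empty at time $r_0$. A later move into block $j$ adds to the set $(X_r)_j$ at most the $\Phi_{n-1}$-successor of one of its subsets. Every other move can only shrink this set. Thus the sets $(X_r)_j$, taken at time $r_0$ and after each later move into block $j$, form a play on $W_{n-1}$. If the block is open at time $r$, then the part of this play made up to time $r$ escapes. The induction hypothesis gives two facts.

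(a) If a block is ever open, then at least $q^{\,n-k}$ moves go into it.

(b) If a block is empty at time $r_0$, holds at most $k-1$ words throughout $[r_0,r]$, and is open at time $r$, then $r-r_0\ge q^{\,n-k+1}$.

Assume, for a contradiction, that $t<q^{\,n-k+1}$. Let $r_0\le t$ be the last time at which a single block holds $k$ words, and let $j$ be its index. If there is no such time, put $r_0=0$ and $j=-1$. Every block other than $j$ is empty at time $r_0$ and holds at most $k-1$ words afterwards. By (b), no block other than $j$ is open during $[r_0,t]$.

Let $J=\{0,j,j+1\}$. Suppose that $r\in[r_0,t]$ and that $X_r$ meets only blocks with indices in $J$, as is true for $r=r_0$. Let $A\subset X_r$. Since only block $j$ can be open, we have $i(A)\in J$. Moreover, the indices of the blocks met by $A$ belong to
$$J\cap[0,i(A)]\subset\{0,\,i(A)-1,\,i(A)\}.$$
Therefore either $\Phi_n(A)$ is a word in a block with index in $J$, or $i(A)=q$. By induction on $r$, this conclusion holds for every $r\in[r_0,t]$.

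Since the play escapes, $i(A)=q$ for some $A\subset X_t$. Hence block $q-1$ is open at time $t$, and in particular it is nonempty. By Definition 2, a move can go into an empty block $i\ge1$ only when block $i-1$ is open. It follows by downward induction that each of the $q$ blocks is open at some time. Now (a) gives $t\ge q\cdot q^{\,n-k}$, a contradiction. ∎

The next lemma realizes the game in a dimension that does not depend on $q$.

**Lemma 5.** *Let $k\ge1$, $n\ge0$ and $d_n=(k+2)3^n-k-1$. There are vectors $x$ and $c_\omega$, $\omega\in W_n$, in $\mathbb R^{d_n}$ with $\|x\|^2=1+q+\dots+q^n$ and the following properties.*

*(i) For any set of at most $2k$ words, the corresponding vectors $c_\omega$ are linearly independent.*

*(ii) If $A\subset W_n$, $\omega=\Phi_n(A)\ne\infty$ and $y\in\operatorname{span}\{c_\tau:\tau\in A\}$, then*
$$\langle x-c_\omega,y\rangle=\langle x-c_\omega,c_\omega\rangle=0\quad\text{and}\quad\|c_\omega-y\|\ge1.$$

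*Proof.* For $n=0$, take $x=c_\lambda=1\in\mathbb R$. Let $n\ge1$, and let $x',c'_\sigma\in\mathbb R^{d'}$ be the vectors for $n-1$, where $d'=d_{n-1}$. Note that $d_n=3d'+2k+2$. Fix $x\in\mathbb R^{d_n}$ with $\|x\|^2=q\|x'\|^2+1$.

We construct linear isometries $U_j:\mathbb R^{d'}\to\mathbb R^{d_n}$, $0\le j\le q-1$, with ranges $V_j$. They determine
$$b_0=0,\qquad b_{j+1}=b_j+U_jx',\qquad z_j=x-b_j,\qquad c_{j\sigma}=b_j+U_jc'_\sigma,$$
and the subspaces
$$G_0=\{0\},\qquad G_j=V_0+V_{j-1}+\mathbb Rb_{j-1}\quad(j\ge1).$$
Observe that $b_j\in G_j$ and $\dim G_j\le2d'+1$. Let $\mathcal F_j$ be the finite family of subspaces spanned by $b_j$ and at most $2k-1$ vectors $c_\omega$ from blocks with index less than $j$.

**Claim 1:** The isometries can be chosen so that, for each $j$,
$$z_j\perp G_j,\qquad\|z_j\|^2=(q-j)\|x'\|^2+1, \tag{5}$$
$$V_j\perp G_j,\qquad U_j^*z_j=x',\qquad V_j\cap F=\{0\}\quad\forall F\in\mathcal F_j. \tag{6}$$

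Relation (5) holds for $j=0$. Assume that it holds for some $j\le q-1$. We choose unit vectors $u_1,\dots,u_{d'}$ successively. Put
$$Z_l=\operatorname{span}\{z_j,u_1,\dots,u_{l-1}\},\qquad Y_l=(G_j+Z_l)^\perp.$$
Then $\dim Y_l\ge d_n-(2d'+1)-d'=2k+1$. For $F\in\mathcal F_j$, the intersection $Y_l\cap(F+Z_l)$ has dimension at most $\dim F\le2k$, because $Y_l\perp Z_l$. Finitely many proper subspaces cannot cover $Y_l$. Hence we can choose a unit vector $u_l\in Y_l$ outside every $F+Z_l$.

The vectors $u_l$ are orthonormal and orthogonal to $G_j+\mathbb Rz_j$. They are also linearly independent modulo $F+\mathbb Rz_j$ for every $F\in\mathcal F_j$.

Let $f_1=x'/\|x'\|,f_2,\dots,f_{d'}$ be an orthonormal basis of $\mathbb R^{d'}$. By (5), $a=\|x'\|/\|z_j\|<1$. Define
$$U_jf_1=a\frac{z_j}{\|z_j\|}+\sqrt{1-a^2}\,u_1,\qquad U_jf_l=u_l\quad(l\ge2).$$
This is an isometry with $V_j\perp G_j$ and $U_j^*z_j=a\|z_j\|f_1=x'$. Since $a<1$, the independence of the $u_l$ modulo $F+\mathbb Rz_j$ gives $V_j\cap F=\{0\}$. This proves (6).

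By (6), $U_jx'$ is the orthogonal projection of $z_j$ onto $V_j$. Thus $z_{j+1}=z_j-U_jx'$ has squared norm $\|z_j\|^2-\|x'\|^2$ and is orthogonal to $G_j+V_j$, which contains $G_{j+1}$. This proves (5) for $j+1$.

**Claim 2:** Property (i) holds.

Consider a linear relation with nonzero coefficients $a_\omega$ on a nonempty set of at most $2k$ words. Let $j$ be the largest index of a block that occurs. Then $U_j\big(\sum_\sigma a_{j\sigma}c'_\sigma\big)$ belongs to a member of $\mathcal F_j$. By (6), $\sum_\sigma a_{j\sigma}c'_\sigma=0$. This contradicts (i) for $n-1$.

**Claim 3:** Property (ii) holds.

Write $\omega=i\sigma$, where $i=i(A)$ and $\sigma=\Phi_{n-1}(A_i)$. Every word of $A$ outside block $i$ lies in block $0$ or block $i-1$, so its vector belongs to $G_i$. Also $b_i\in G_i$. Hence
$$y=y_0+U_iy',\qquad y_0\in G_i,\quad y'\in\operatorname{span}\{c'_\tau:\tau\in A_i\}.$$
By (5) and (6), the vector $x-c_\omega=z_i-U_ic'_\sigma$ is orthogonal to $G_i$, and $U_i^*(x-c_\omega)=x'-c'_\sigma$. The induction hypothesis gives
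$$\langle x-c_\omega,y\rangle=\langle x'-c'_\sigma,y'\rangle=0,\qquad\langle x-c_\omega,c_\omega\rangle=\langle x'-c'_\sigma,c'_\sigma\rangle=0.$$
Finally, projecting onto $V_i$ gives $\|c_\omega-y\|\ge\|c'_\sigma-y'\|\ge1$. ∎

We can now prove the main result. The mapping is chosen before the coefficients.

**Theorem 1.** *Let $n>p$ be an integer, $d\ge(p+3)3^n-1$, $\alpha\in[1/2,1]$, $R>0$ and $N\ge2$. Let the starting points be arbitrary. There is a mapping $T$ satisfying Assumption 1, with $F(T)=\{s^\dagger\}$ and $\|s^\dagger-s_1\|=R$, with the following property. For $\alpha_m\equiv\alpha$ and all real sequences $\{\beta_m\}$ and $\{\theta_{m,i}\}$, Algorithm 1 satisfies*
$$\|w-Tw\|\ \ge\ 2^{-(n+1)/2}\,R\,N^{-\frac{n}{2(n-p)}}\qquad\text{for all }m\le N\text{ and }w\in M_m. \tag{7}$$
*In particular, (7) holds at $w_m$ and $s_m$. For any one deterministic rule with $\alpha_m\equiv\alpha$, the bound at $w_m$ and $s_m$, $m\le N$, also holds for a $C^\infty$ mapping satisfying Assumption 1.*

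*Proof.* Put $k=p+1$ and $q=\lceil N^{1/(n-p)}\rceil\ge2$. Since $d\ge d_n+p+1$, there is a subspace $E\subset H$ of dimension $d_n$ which is orthogonal to all starting points. Let $P$ be the orthogonal projection onto $E$, and take $x,c_\omega\in E$ from Lemma 5. Set
$$h=R/\|x\|,\qquad s^\dagger=s_1+hx.$$
Since $\|x\|^2\le2q^n\le2^{n+1}N^{n/(n-p)}$, the number $h$ is at least the right-hand side of (7).

Suppose that $Pw$ is a linear combination of at most $k$ of the vectors $c_\omega$. By Lemma 5(i), there is only one such representation with nonzero coefficients. Let $A(w)$ be the set of words occurring in it, with $A(w)=\emptyset$ if $Pw=0$. Call $w$ *regular* if $A(w)$ is defined and $\Phi_n(A(w))\ne\infty$. Define
$$Qw=\begin{cases}s_1+h\,c_{\Phi_n(A(w))},&\text{if }w\text{ is regular},\\ s^\dagger,&\text{otherwise,}\end{cases}\qquad\qquad T=I+\frac1\alpha(Q-I).$$
With this mapping, Step 2 of the algorithm reads $s_{m+1}=Qw_m$.

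**Claim 1:** We have
$$\langle w-Qw,\,s^\dagger-Qw\rangle=0\ \text{ for all }w,\qquad\|w-Qw\|\ge h\ \text{ for regular }w. \tag{8}$$

The first relation is trivial if $w$ is not regular. Let $w$ be regular and put $\omega=\Phi_n(A(w))$. Then $s^\dagger-Qw=h(x-c_\omega)\in E$ and $P(w-Qw)=h(y-c_\omega)$, where $y=Pw/h$. Both relations follow from Lemma 5(ii).

**Claim 2:** $T$ satisfies Assumption 1 and $F(T)=\{s^\dagger\}$.

We have $Tw-s^\dagger=(Qw-s^\dagger)+(1/\alpha-1)(Qw-w)$ and $0\le1/\alpha-1\le1$. By (8),
$$\|Tw-s^\dagger\|^2\le\|Qw-s^\dagger\|^2+\|Qw-w\|^2=\|w-s^\dagger\|^2.$$
In particular, $Ts^\dagger=s^\dagger$. Furthermore,
$$\|w-Tw\|\ge\|w-Qw\|\ge\min\{h,\|w-s^\dagger\|\}.$$
Hence $s^\dagger$ is the only fixed point, and every sequence with residuals tending to zero converges to $s^\dagger$. Thus $I-T$ is demiclosed at zero.

**Claim 3:** For $m\le N$, every point of $M_m$ is regular.

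Suppose that $0\le r\le N-1$ and that $s_{i+1}=s_1+hc_{\omega_i}$ for $1\le i\le r$. Suppose also that the sets
$$X_l=\{\omega_i:\max\{1,l-p\}\le i\le l\},\qquad0\le l\le r,$$
form a play of width $k$. These assumptions hold for $r=0$. Since $r<N\le q^{\,n-p}=q^{\,n-k+1}$, Lemma 4 shows that the play does not escape.

The projection $P$ annihilates the starting points, so $PM_{r+1}=\operatorname{span}\{c_\omega:\omega\in X_r\}$. Therefore every $w\in M_{r+1}$ has $A(w)\subset X_r$ and is regular. This applies to $w_{r+1}$, whatever coefficients were used to form it. Hence
$$s_{r+2}=s_1+hc_{\omega_{r+1}},\qquad\omega_{r+1}=\Phi_n(A(w_{r+1})),$$
and $X_{r+1}$ extends the play. The claim follows by induction.

Claims 1 and 3 prove (7). For the last assertion, run the given rule on $T$. Apply Lemma 2 with $Y=\{w_m,s_m:1\le m\le N\}$ and $t_y=Ty$. The rule produces the same first $N$ iterations on the resulting smooth mapping. Demiclosedness follows from continuity. ∎

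In terms of accuracy, Theorem 1 says that residual $\varepsilon$ requires $\Omega\big((R/\varepsilon)^{2-2p/n}\big)$ iterations in the worst case. The proof also applies to a method that retains any $p+1$ earlier iterates of its choice, since Definition 3 allows any word to be discarded.

**Remark 1.** No affine example can prove Theorem 1 for $p\ge2$ and large $N$. Let $T$ be affine and quasinonexpansive, and let $L$ be the linear part of $(1-\alpha)I+\alpha T$. Then $\|L\|\le1$. The error of $s_1$ relative to its nearest fixed point therefore lies in the range of $I-L$, on which $L$ has no eigenvalue $1$. Up to a constant, the minimal polynomial of this restriction is a product of at most $\lceil d/2\rceil$ real polynomials $f$ with $\deg f\le2$ and $f(1)=1$. With $\beta_m=0$, two plain steps followed by one two-inertial step multiply the error by $Lf(L)$. Thus a fixed point is reached in at most $3\lceil d/2\rceil$ steps.

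When the relaxation factors are pairwise distinct, an adversary can prevent all repeated evaluations. A much smaller dimension then suffices. The proof uses a resisting oracle in the sense of [17]. The idea of answering orthogonally to the current memory also appears in [10].

**Theorem 2.** *Let $d\ge p+4$, $s_{1-p}=\dots=s_1\ne0$, $N\ge1$ and $0<\varepsilon<2R/\sqrt N$. Consider a deterministic rule whose factors $\beta_m$ are always pairwise distinct and different from $1$, with arbitrary $\alpha_m\in(0,1]$. Then there is a $C^\infty$ mapping $T$ satisfying Assumption 1 such that*
$$\|w_m-Tw_m\|=\|s_m-Ts_m\|=\varepsilon,\qquad1\le m\le N.$$

*Proof.* Choose $s^\dagger$ with $s^\dagger-s_1\perp s_1$ and $\|s^\dagger-s_1\|=R$. We answer the evaluations one at a time and maintain
$$\operatorname{dist}(s^\dagger,M_m)^2\ge R^2-(m-1)\varepsilon^2/4. \tag{9}$$
This holds for $m=1$. For $m\le N$, the right-hand side exceeds $\varepsilon^2/4$. Since $\dim M_m^\perp\ge3$, there are infinitely many unit vectors $u\perp M_m$ with $\langle u,s^\dagger\rangle=\varepsilon/2$. Each subspace $M_m+\mathbb Rw_j$, $j\le m$, contains at most two of them.

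Choose such a vector $u_m$ outside all these subspaces, and answer $Tw_m=w_m+\varepsilon u_m$. Then $s_{m+1}=w_m+\alpha_m\varepsilon u_m$. Thus $M_{m+1}\subset M_m\oplus\mathbb Ru_m$, which gives (9) for $m+1$. Also,
$$s_{m+1}\notin M_m+\mathbb Rw_j,\qquad j\le m. \tag{10}$$

**Claim 1:** No point is evaluated twice, so the answers are consistent.

Suppose that $w_m=w_j$ with $j<m$. Write
$$w_m=\sum_{i=\max\{1,m-p\}}^ma_is_i,\qquad\sum_ia_i=1-\beta_m\ne0.$$
Let $l$ be the largest index with $a_l\ne0$. If $l>j$, then $s_l\in M_{l-1}+\mathbb Rw_j$, contrary to (10). Hence $l\le j$.

Both $w_m$ and $w_j$ are therefore expressed through the vectors $s_i$ with $\max\{1,j-p\}\le i\le j$. These vectors are linearly independent, by (10) and $s_1\neq0$. Comparing the sums of the coefficients gives $\beta_m=\beta_j$, a contradiction.

**Claim 2:** The answers extend to a mapping with the stated properties.

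For every $y\in M_m$,
$$\|y+\varepsilon u_m-s^\dagger\|^2=\|y-s^\dagger\|^2+\varepsilon^2-2\varepsilon\langle u_m,s^\dagger\rangle=\|y-s^\dagger\|^2.$$
After the $N$ iterations, assign $Ts_m=s_m+\varepsilon u_m$ to each $s_m$, $1\le m\le N$, that has not yet received a value. Lemma 2 completes the proof. ∎

The constant $2$ in Theorem 2 cannot be increased. Indeed, take $\alpha_m=1/2$, no inertia, and distinct positive factors $\beta_1,\dots,\beta_N$. As these factors tend to zero, the residual bound of Lemma 3 tends to $2R/\sqrt N$, uniformly in $T$.

Finally, we show that the dimension in Theorem 1 must grow with $p$. The rule below carries out the center of gravity method [18] by means of inertial steps.

**Theorem 3.** *Let $d\le p$, $\beta_m=0$ and $\alpha_m\in(0,1]$. Given $R$, there is a deterministic rule for the inertial coefficients with the following property. For every $T$ satisfying Assumption 1 and every $\varepsilon\in(0,R]$, we have $\|w_m-Tw_m\|\le\varepsilon$ for some*
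$$m\le(d+1)\big(1+3d\ln(4R/\varepsilon)\big).$$

*Proof.* The rule maintains a convex body $K$, initially the ball with center $s_1$ and radius $2R$. Let $c$ be the current centroid of $K$, and let $L_m$ be the affine hull of $s_m,\dots,s_{m-p}$. Choose the coefficients so that $w_m$ is the projection of $c$ onto $L_m$. Put $r_m=w_m-Tw_m$, and stop if $r_m=0$. If $\langle r_m,c-w_m\rangle\ge0$, make a *cut*, that is, replace $K$ by
$$\{z\in K:\langle r_m,z-w_m\rangle\le0\}.$$

As long as all residuals exceed $\varepsilon$, inequality (4) shows that $K$ contains the ball with center $s^\dagger$ and radius $\varepsilon/2$. By Lemma 1, each cut multiplies the volume by at most $1-1/e$. Hence at most $3d\ln(4R/\varepsilon)$ cuts occur during this time.

If iteration $m$ makes no cut, then $r_m$ is not parallel to $L_m$, because $c-w_m$ is normal to $L_m$. Thus $s_{m+1}=w_m-\alpha_mr_m\notin L_m$. If none of the iterations $m,\dots,m+d$ made a cut, then, since $d\le p$, the $d+2$ points $s_m,\dots,s_{m+d+1}$ would be affinely independent. This is impossible in $\mathbb R^d$. Therefore every $d+1$ consecutive iterations contain a cut, and the bound follows. ∎

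## 4. Application to Equilibrium and Fixed Point Problems

In this section, we transfer the lower bounds to Algorithm 3 of [1]. Given $T$ as in Assumption 1, set
$$\widetilde H=\mathbb R\times H,\qquad C=[1,\infty)\times H,\qquad g\equiv0,\qquad\widetilde T(t,s)=(t,Ts).$$
These data satisfy Assumption 1 of [1]. Take the starting points $\tilde s_j=(1,s_j)$, $j=-1,0,1$, and let $\beta_m\in(0,1)$, as required there.

If the last three iterates have first coordinate $1$, then (2) gives $\tilde w_m=(1-\beta_m,w_m)$. The first proximal step returns $P_C\tilde w_m=(1,w_m)\ne\tilde w_m$, so the stopping test is not activated. The half-space of the second proximal step equals $C$, and that step also returns $(1,w_m)$. This holds for all positive step sizes. The Mann step then gives $\tilde s_{m+1}=(1,s_{m+1})$.

Hence the second components follow Algorithm 1 with $p=2$, and Theorems 1 and 2 give the following.

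**Corollary 1.** *Consider Algorithm 3 of [1] with $\beta_m\in(0,1)$, where the formulas for $\psi_m$ and $\theta_m$ may be replaced by others. Let $N\ge2$ and $R>0$. In each case below, there is a problem satisfying Assumption 1 of [1], with equal starting points at distance $R$ from the solution set, that has the stated property.*

*(a) Let $n\ge3$ and $\alpha_m\equiv\alpha\in[1/2,1)$. For one problem in dimension $5\cdot3^n$ and all choices of $\beta_m,\psi_m,\theta_m$,*
$$\min_{m\le N}\|\tilde s_m-\widetilde T\tilde s_m\|\ge2^{-(n+1)/2}RN^{-n/(2n-4)}.$$

*(b) Let the parameters follow a deterministic rule with pairwise distinct $\beta_m$, and let $0<\varepsilon<2R/\sqrt N$. For some problem in dimension $7$ with smooth $\widetilde T$, we have $\|\tilde s_m-\widetilde T\tilde s_m\|=\varepsilon$ for all $m\le N$.*

Part (b) covers the inertial formulas of [1] together with the choice $\beta_m=1/(2m+1)$ used in its experiments.

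## 5. Application to Anderson Acceleration

Anderson acceleration [5] of a mapping $Q$, with window $p$ and mixing parameter $1$, computes
$$x_{m+1}=\sum_{i=0}^{\min\{p,m-1\}}\gamma_{m,i}\,Qx_{m-i},\qquad\sum_i\gamma_{m,i}=1.$$
The weights usually solve a least-squares problem for the residuals. Regularization, restarts and fallback to the plain step $x_{m+1}=Qx_m$ only change these weights.

A mapping $Q=(I+T)/2$ with $T$ quasinonexpansive is called firmly quasinonexpansive. For such $Q$, the recursion above is Algorithm 1 with $\alpha_m=1/2$, $\beta_m=0$, $w_m=x_m$ and $s_{m+1}=Qx_m$. Theorem 1 therefore gives the following.

**Corollary 2.** *Let $n>p$, $d\ge(p+3)3^n-1$, $N\ge2$, $R>0$ and $x_1\in\mathbb R^d$. There is a firmly quasinonexpansive mapping $Q$ on $\mathbb R^d$, with $I-Q$ demiclosed at zero and a unique fixed point at distance $R$ from $x_1$, such that for all weights*
$$\min_{m\le N}\|x_m-Qx_m\|\ge2^{-(n+3)/2}RN^{-\frac n{2(n-p)}}.$$
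*For a given deterministic rule for the weights, $Q$ can be taken $C^\infty$.*

## 6. Conclusion

For the mappings allowed in [1], and without relaxation, $p$ inertial terms can give a linear rate when the dimension is at most $p$. For a constant Mann parameter in $[1/2,1]$ and any $\gamma>1/2$, there is a fixed dimension in which no choice of coefficients gives the worst-case rate $O(N^{-\gamma})$. With pairwise distinct relaxation factors, deterministic rules gain nothing from inertia, even in the constant, once $d\ge p+4$.

These are worst-case statements about the fixed point part of (1). The hard mappings depend on $N$, and their smooth versions come with no uniform Lipschitz bound. The results therefore do not apply to the smaller class of nonexpansive mappings, and they do not exclude gains on particular test problems.

Three questions remain open.

1. Does Theorem 1 hold for Mann parameters that vary or lie below $1/2$?
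2. Can its exponent be made exactly $1/2$ in one fixed dimension?
3. What is the least dimension in which a polynomial lower bound holds for all coefficient sequences? For a constant Mann parameter in $[1/2,1]$, Theorems 1 and 3 place it between $p+1$ and $(p+3)3^{p+1}-1$.
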